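# Resilient Projection-based Aggregation with Exact Centerpoints in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that receives $N=(d+1)H+1$ vectors in $\mathbb R^d$, up to $H$ of them from Byzantine agents, can guarantee an aggregate in the convex hull of the correct vectors only by computing a centerpoint. A linear-time algorithm for planar centerpoints has been known since 1994. For $d\ge3$, the best bound known to us is Chan's $O(N^{d-1})$ expected time. In this work, we give a deterministic algorithm that computes an exact centerpoint with $(d+1)^{O(d)}N$ arithmetic operations, which is optimal in every fixed dimension. Each pass projects the vectors onto $(d+1)^2$ common directions, trims the resulting scalars, and replaces almost all vectors by a few copies of $d+1$ new points. We also implement the passes in a synchronous network. For fixed $d\ge3$ and $L$-bit inputs, this yields error-free convex agreement at the optimal resilience $N\ge(d+1)H+1$ with $LN^{1+o(1)}+\mathrm{poly}(N)$ bits of communication. Earlier protocols with this resilience send $\Omega(LN^2)$ bits.

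## 1 Introduction

In resilient multi-agent systems, agents combine vectors received from one another while some senders behave arbitrarily. A standard requirement is that the aggregate lie in the convex hull of the cooperative agents' vectors. For scalars, it suffices to discard the $H$ largest and $H$ smallest values, which takes linear time. In $\mathbb R^d$, the requirement can be met for all inputs if and only if $N\ge(d+1)H+1$ (Vaidya and Garg, 2013; Mendes et al., 2015). At this threshold, the admissible aggregates are the centerpoints of the received vectors (see Abbas et al., 2022).

Because exact vector aggregation is demanding, learning algorithms usually aggregate scalars. One example is the projection-based consensus method of Figura, Lin, Liu, and Gupta (2021) for actor-critic learning. Their agents project all received parameters onto a feature vector that everyone knows, and they trim the projections. The common direction changes from step to step. Each step is cheap, but it protects only the current direction. We consider the question

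> *Can a short sequence of well-chosen common directions, with scalar trimming along each, produce an exact centerpoint at a cost that is linear in the number of vectors?*

We answer it affirmatively in every fixed dimension.

### 1.1 Relevant Work

Jadhav and Mukhopadhyay (1994) compute a planar centerpoint in $O(N)$ time. Their prune-and-search method discards triples of points and replaces quadruples by Radon points. Naor and Sharir (1990) obtain $O(N^2\,\mathrm{polylog}\,N)$ time in $\mathbb R^3$. Chan (2004) finds a point of maximum depth, and hence a centerpoint, in $O(N^{d-1})$ expected time for $d\ge3$. To our knowledge, no subquadratic exact algorithm was known even for $d=3$.

Faster algorithms give up some depth. An $\varepsilon$-approximation yields depth $(1/(d+1)-\varepsilon)N$ in linear time (Matoušek, 1995). Smaller depths can be reached in time polynomial in $d$ (Clarkson et al., 1996; Har-Peled and Jones, 2019; Cherapanamjeri, 2024). In aggregation, a loss of depth is a loss of resilience. One can also relax the convex hull to a ball (Milentijević and Schmid, 2026).

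A similar gap appears in communication. In *convex agreement*, the cooperative agents must output one common point in the hull of their $L$-bit inputs. Broadcasting all inputs attains the optimal resilience but costs $\Omega(LN^2)$ bits, whereas the lower bound is $\Omega(LN)$ (Fitzi and Hirt, 2006). Ghinea et al. (2025) close this gap for long scalar inputs. For fixed $d\ge2$, Dufay et al. (2026) use a collision-resistant hash function to reach $LN^{1+o(1)}$ bits for long inputs. They require $H<N/(d+1+\varepsilon)$ for a constant $\varepsilon>0$.

### 1.2 Contributions

Our main contribution is a deterministic linear-time algorithm for exact centerpoints in every fixed dimension (Algorithm 2, Theorem 1). It needs no general-position assumption.

Like Figura et al. (2021), we trim scalar projections along common directions that change over time. We use two other ingredients. First, the directions are computed from a small summary of the data. Second, the vectors that survive trimming are represented by $d+1$ *anchors*: if an anchor is outside the cooperative hull, then every vector it represents is Byzantine. This implication is exact even though the summary is approximate.

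The prune-and-replace outline follows Jadhav and Mukhopadhyay (1994). The fact that a measure of nearly minimal depth concentrates on $d+1$ cones appears in Magazinov and Pór (2018). We prove all the structure that we need.

Our second contribution is a convex agreement protocol with optimal resilience and $LN^{1+o(1)}+\mathrm{poly}(N)$ bits for every fixed $d\ge3$ (Algorithm 3, Theorem 2). For long inputs, it removes both the resilience slack and the hash function of Dufay et al. (2026). We do not match their additive term or their round complexity, and our committees are not explicit.

### 1.3 Paper Organization

Section 2 defines the problems, and Section 3 presents the algorithms. Section 4 states their guarantees, and Section 5 traces one pass on an example. Full proofs are in Appendix A. The cited tools are stated in Appendix B.

## 2 Background

This section relates resilient aggregation to depth and fixes the two cost models. Throughout, $D=d+1$, and points of a multiset are counted with multiplicity.

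### 2.1 Safe Points

**Definition 1.** The *depth* of $y\in\mathbb R^d$ in a finite multiset $P$ is the smallest number of points of $P$ in a closed halfspace containing $y$. The point $y$ is *$h$-safe* if its depth is at least $h+1$. It is a *centerpoint* if its depth is at least $|P|/D$.

By separation, $y$ is $h$-safe if and only if it stays in the convex hull after any $h$ points are deleted. A centerpoint is an $h$-safe point for $h=\lfloor(|P|-1)/D\rfloor$. Adding points cannot reduce depth, so it suffices to treat $|P|=Dh+1$.

**Definition 2.** A nonempty multiset $S$ is an *$\varepsilon$-approximation* of $P$ if every open or closed halfspace $G$ satisfies
$$\left|\frac{|S\cap G|}{|S|}-\frac{|P\cap G|}{|P|}\right|\le\varepsilon .$$

Neither element-wise trimming nor an approximation suffices by itself.

**Example 1.** Let $P$ consist of $H\ge1$ copies of each of $v_0=(0,0)$, $v_1=(1,0)$, $v_2=(0,1)$, and one copy of $z=(1/3,1/3)$. Deleting the copies of one vertex leaves a triangle, and the three resulting triangles meet only in $z$. Thus $z$ is the only $H$-safe point. The element-wise trimmed mean is $z/(H+1)$, which is not safe. Moreover, $\{v_0,v_1,v_2\}$ is a $1/|P|$-approximation of $P$ wherever $z$ is placed, so this summary says nothing about the location of $z$.

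### 2.2 Cost Models

We measure sequential time on the real RAM, counting arithmetic operations and comparisons. The following assumption applies only to Algorithm 3.

**Assumption 1.** The dimension $d\ge3$ is fixed. There are $N\ge DH+1$ agents in a complete synchronous network with authenticated channels, where $H\ge1$. At most $H$ agents are Byzantine, and they have unlimited computing power. Each cooperative agent holds a rational point encoded in at most $L$ bits, and $L$ is known.

We write $X$ for the convex hull of the cooperative inputs. All cooperative agents must output the same point of $X$. We count the bits sent by cooperative agents.

## 3 Algorithms

In this section, we first select the directions from a summary. We then use them in a sequential algorithm and in a distributed protocol. All three algorithms depend on an integer $r\ge2$, the factor by which a pass reduces the fault bound. We set
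$$\varepsilon=\frac1{20D^3r},\qquad \tau=\frac1D+\varepsilon,\qquad \beta=D\tau-1=D\varepsilon. \tag{1}$$
All choices below are made by fixed deterministic rules.

### 3.1 Selection of Common Directions

Let $S$ be a finite multiset, and let $\mu$ be the uniform probability measure on it. A halfspace $G$ is *light* if $\mu(G)\le\tau$.

Let $S^+$ consist of $S$, the origin, and the $d$ unit vectors. An open halfspace is *canonical* if its boundary passes through $d$ affinely independent points of $S^+$. There are at most $2(|S|+D)^d$ canonical halfspaces. The added points carry no mass and only handle degenerate inputs.

---

**Algorithm 1: Selection of directions and anchors**

**Input:** a multiset $S$.

1. Let $\mathcal L$ be the family of light canonical halfspaces.
2. If $\mathcal L$ does not cover $\mathbb R^d$, **return** a vertex of $\mathbb R^d\setminus\bigcup\mathcal L$.
3. Choose $E_0,\dots,E_d\in\mathcal L$ that cover $\mathbb R^d$. Write $E_k=\{e_k>0\}$ with $e_k$ affine.
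4. For $k=0,\dots,d$:
   - Set $\mathcal L_k=\{F\in\mathcal L:\mu(F\cap E_k)\le\beta\}$ and $K_k=\mathbb R^d\setminus\bigcup\mathcal L_k$.
   - Let the *anchor* $c_k$ minimize $e_k$ over $K_k$.
   - Choose an inclusion-minimal $\mathcal M_k\subseteq\mathcal L_k$ such that $e_k\ge e_k(c_k)$ outside $\bigcup\mathcal M_k$.
   - Define the *core* $Q_k=\mathbb R^d\setminus\big(\bigcup\mathcal M_k\cup\bigcup_{l\ne k}E_l\big)$.
5. **Return** $(c_k,Q_k)_{k=0}^d$.

---

We will show that $|\mathcal M_k|=d$. The cores are therefore described by $D^2$ halfspaces of the form $\{x:\phi^Tx>a\}$. Removing such a halfspace trims the large values of the scalar projection $\phi^Tx$. A vector belongs to $Q_k$ exactly when it survives $2d$ of these trimmings.

### 3.2 Projection-based Centerpoint Computation

For an instance with $n=Dh+1$ points, define
$$u=\lceil(4d+5)\varepsilon n\rceil,\qquad b=h-u,\qquad w=du+1,\qquad h'=Du+1. \tag{2}$$

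Small instances are solved by the *direct rule*. Given $P$ and $h$ with $|P|\ge Dh+1$, this rule removes from $\mathbb R^d$ every canonical halfspace of $P$ that contains at most $h$ points of $P$. It returns a vertex of what remains.

---

**Algorithm 2: Projection-based centerpoint computation**

**Input:** a multiset $P$ of $Dh+1$ points. Set $r=2$.

1. **While** $h\ge4rD$:
   - Compute an $\varepsilon$-approximation $S$ of $P$ by Theorem 5.
   - Run Algorithm 1 on $S$. If it returns a single point, **output** that point and stop.
   - For each $k$, delete $b$ points of $P\cap Q_k$.
   - Insert $w$ copies of each anchor, and set $h\leftarrow h'$.
2. **Output** the result of the direct rule.

---

**Remark 1.** A trimmed mean discards the trimmed vectors. Algorithm 2 keeps them and compresses the survivors. This is how it retains the decisive point $z$ of Example 1.

### 3.3 Projection-based Convex Agreement

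Once the directions are common knowledge, an agent can trim its own input and report the outcome in a few bits. Long messages are needed mainly to build the summary.

The agents maintain a common *list*. Each entry is either a public point or the name of an agent, which stands for that agent's input. Lemma 4 provides a procedure $\mathsf{Summary}$ that gives all agents a common approximation of the list. The procedure assigns each entry to a *leaf committee*, which stores the point submitted for that entry. A committee is a sequence of seats, and one agent may hold several seats.

To *announce* a value, an agent sends it to everyone, and all $N$ agents run Byzantine agreement on what they received.

---

**Algorithm 3: Projection-based convex agreement**

**Initialize** the list with the first $DH+1$ agents. Set $h=H$ and $r=2^{\lceil\sqrt{\log_2N}\rceil}$.

1. **While** $h\ge4rD$, with $n=Dh+1$:
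   - **(a)** Obtain $S$ from $\mathsf{Summary}$ and run Algorithm 1 locally. If it returns a single point, **output** that point and stop.
   - **(b)** The *label* of a point is $k$ if the point lies in $Q_k$, and $\bot$ if it lies in no core. Each listed agent announces the label of its input. This becomes the label of its entry. Public entries are labeled locally.
   - **(c)** Each seat of each leaf committee announces the label of its stored point. Let $W$ be the set of listed agents whose label is not confirmed by more than half of their committee.
   - **(d)** If $|W|\ge2\varepsilon n$, delete $W$ from the list and run $\mathsf{Summary}$ again. **Output** the centerpoint of the new summary given by the direct rule, and stop.
   - **(e)** Otherwise, for each $k$, delete the first $b$ entries labeled $k$. Insert $w$ public copies of each anchor, and set $h\leftarrow h'$.
2. The remaining listed agents announce their inputs. **Output** the result of the direct rule on the list.

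---

## 4 Correctness and Complexity Results

In this section, we first state the geometric properties of the anchors. A counting lemma then turns these properties into the two main theorems.

### 4.1 Algorithm 1

**Lemma 1.** *Let $G$ be a closed halfspace and $y\in G$. There is a canonical halfspace $F$ with $y\in F$ and $F\cap S\subseteq G$. Consequently, the direct rule is well defined and returns an $h$-safe point.*

**Lemma 2.** *Let $S$ be an $\varepsilon$-approximation of a multiset $P$ of $n=Dh+1$ points. Algorithm 1 is well defined. If it returns a single point, that point is $h$-safe in $P$. Otherwise, $|\mathcal M_k|=d$ for every $k$, and:*

1. *the cores are pairwise disjoint;*
2. *each core contains more than $h-(4d+2)\varepsilon n$ points of $P$;*
3. *every closed halfspace that contains $c_k$ and at most $h$ points of $P$ contains all of $Q_k$.*

The approximation error appears only in property 2. It affects how much a pass removes, but not the exactness of the answer.

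### 4.2 Algorithm 2

**Lemma 3.** *Let $h\ge4rD$. Then $b>h/2$ and $h'\le h/r$.*

*Consider a list of $Dh+1$ entries, at most $h$ of which are marked. Delete disjoint groups $B_0,\dots,B_d$ of $b$ entries each, and insert $w$ new entries for each group. Suppose that the new entries for $B_k$ can be marked only if all of $B_k$ was marked. Then the new list has $Dh'+1$ entries, at most $h'$ of which are marked.*

**Theorem 1.** *For every $d\ge1$, a centerpoint of any multiset of $N$ points in $\mathbb R^d$ can be computed deterministically with $(d+1)^{O(d)}N$ operations. In particular, an $H$-safe point can be computed within this bound whenever $N\ge(d+1)H+1$.*

**Proof Sketch.** Mark the points in a halfspace that contains at most $h$ of them. By Lemmas 2 and 3, the same halfspace contains at most $h'$ points after the pass. Safe points of the new instance are therefore safe in the old one. The instance sizes decrease geometrically.

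**Remark 2.** The bound is optimal for fixed $d$. Suppose a deterministic algorithm reads at most $h$ of its $Dh+1$ points. Placing all unread points at one location other than its output gives that output depth at most $h$.

### 4.3 Algorithm 3

A committee is *good* if Byzantine agents hold fewer than a third of its seats, and *bad* otherwise. Let $\eta=\varepsilon/(4\lceil\log_2N\rceil)$.

**Lemma 4.** *Under Assumption 1, consider a list of $n\le N$ entries whose public points and cooperative inputs have at most $\ell$ bits, with $\ell$ known. There is a deterministic procedure $\mathsf{Summary}$ such that every execution defines a multiset $P$, with one point per entry, satisfying the following.*

1. *Public and cooperative entries have their true points in $P$.*
2. *All cooperative agents obtain the same $\varepsilon$-approximation of $P$. Its points have at most $\ell$ bits.*
3. *Fewer than $\eta n$ leaf committees are bad. In each good one, all cooperative seats store the corresponding point of $P$.*

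*The procedure sends $\ell N(r\log N)^{O(1)}+\mathrm{poly}(N)$ bits.*

**Theorem 2.** *Under Assumption 1, Algorithm 3 terminates in every execution, and all cooperative agents output the same point of $X$. They send*
$$LN\,2^{O(\sqrt{\log N})}+\mathrm{poly}(N)$$
*bits. The implied constants depend only on $d$.*

**Proof Sketch.** Mark the Byzantine entries and the public points outside $X$. If an anchor lies outside $X$, then its whole core does, so every entry with that label is marked. Lemma 3 then preserves the bound on marked entries. False labels could prevent progress, but many false labels expose many Byzantine agents. After those agents are deleted, an approximate centerpoint suffices.

## 5 Worked Example

We trace one pass of Algorithm 2 on Example 1 with $H=10^6$. Here $\varepsilon=1/1080$, and $S=\{v_0,v_1,v_2\}$ is a valid summary.

Let $e_0,e_1,e_2$ be the barycentric coordinates of the triangle. The canonical halfplanes are $\{e_k>0\}$ and $\{e_k<0\}$, and all six are light. The three halfplanes $E_k=\{e_k>0\}$ cover the plane. The family $\mathcal L_k$ contains every canonical halfplane except $E_k$. Hence
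$$c_k=v_k,\qquad Q_k=\{x:e_l(x)\le0\text{ for both }l\ne k\}.$$

The core $Q_k$ contains all copies of $v_k$. The point $z$ is trimmed in all three directions, so it is kept. From (2), $u=36{,}112$ and $h'=108{,}337$. The new instance consists of $z$ and $u+w=h'$ copies of each vertex. The pass reduces $3{,}000{,}001$ points to $325{,}012$ and preserves the unique answer, although that answer was absent from the summary.

## 6 Conclusion

In this work, we showed that scalar trimming along adaptively chosen common directions computes an exact centerpoint in linear time in every fixed dimension. The same reduction gives optimally resilient convex agreement with nearly optimal communication for long inputs when $d\ge3$.

Several questions remain open. Our running time is exponential in $d$, and the algorithm does not produce a Tverberg partition. The protocol does not cover $d=2$, because its committees need the Byzantine fraction to be bounded away from $1/3$. We also do not know whether its factor $N^{o(1)}$ can be removed.

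## Appendix A. Proofs of the Results in Section 4

### A.1 Algorithm 1

**Proof (Lemma 1).** Write $G=\{g\ge0\}$ with $g$ affine. Choose $\delta>0$ so small that $\tilde g=g+\delta$ is negative on $S\setminus G$. Note that $\tilde g(y)>0$.

Consider the cone of affine functions $f$ that satisfy $f\le0$ at the points of $S^+$ where $\tilde g\le0$, and $f\ge0$ at the other points of $S^+$. This is a polyhedral cone in a space of dimension $d+1$. It is pointed, because $S^+$ affinely spans $\mathbb R^d$. Hence $\tilde g$ is a sum of functions on its extreme rays, and one of them, say $f$, has $f(y)>0$.

An extreme ray has $d$ linearly independent tight constraints. Thus $f$ vanishes at $d$ affinely independent points of $S^+$, and $F=\{f>0\}$ is canonical. Since $f\le0$ on $S\setminus G$, we have $F\cap S\subseteq G$.

For the direct rule, take $S=P$. Any $D$ of the removed halfspaces contain at most $Dh$ points in total, so they miss a point of $P$. By Helly's theorem, the remaining polyhedron is nonempty. By the first part, none of its points lies in a closed halfspace with at most $h$ points of $P$. All its points are therefore $h$-safe. In particular, the polyhedron lies in $\operatorname{conv}P$ and has a vertex. ∎

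**Proof (Lemma 2).** By (1),
$$1-d\tau=\frac1D-d\varepsilon>D^2\varepsilon=D\beta>0. \tag{3}$$
In particular, $d$ light halfspaces cannot cover $\mathbb R^d$. Also, $h/n<1/D$, so every halfspace with at most $h$ points of $P$ is light.

*The uncovered case.* Suppose $y\notin\bigcup\mathcal L$. By Lemma 1, no light closed halfspace contains $y$. Hence $y$ is $h$-safe in $P$. The uncovered polyhedron thus lies in $\operatorname{conv}P$ and has a vertex.

*Existence of the anchors.* Suppose now that $\mathcal L$ covers $\mathbb R^d$. Helly's theorem, applied to the complements, gives a cover $E_0,\dots,E_d$. Since these halfspaces are light,
$$\mu(E_k)\ge1-d\tau,\qquad \mu(E_k\cap E_l)\le\sum_{i=0}^d\mu(E_i)-1\le\beta\quad(l\ne k).$$
Thus $E_l\in\mathcal L_k$ for all $l\ne k$, which implies $K_k\subseteq E_k$.

If $K_k$ were empty, at most $D$ members of $\mathcal L_k$ would cover $\mathbb R^d$. This would give $\mu(E_k)\le D\beta$, contrary to (3). Hence $K_k$ is a nonempty polyhedron on which $e_k>0$. The minimizer $c_k$ exists, and $e_k(c_k)>0$.

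*The active halfspaces.* Fix $k$, and let $R_k=\mathbb R^d\setminus\bigcup\mathcal M_k$. The anchor also minimizes $e_k$ over $R_k$. By Theorem 4, there are halfspaces $F_j=\{f_j>0\}\in\mathcal M_k$, for $j=1,\dots,p$ with $p\le d$, such that the $f_j$ vanish at $c_k$ and have linearly independent gradients. After positive rescaling of the $f_j$,
$$e_k-e_k(c_k)=-\sum_{j=1}^pf_j. \tag{4}$$
These halfspaces already force $e_k\ge e_k(c_k)$ outside their union. By minimality, $\mathcal M_k=\{F_1,\dots,F_p\}$.

Since $e_k(c_k)>0$, we have $R_k\subseteq E_k$. In other words, the light halfspaces $E_k,F_1,\dots,F_p$ cover $\mathbb R^d$. By (3), $p=d$. In particular, $c_k$ is the unique common point of $d$ canonical hyperplanes.

*Property 1.* We have $Q_k\subseteq R_k\subseteq E_k$, while $Q_l\cap E_k=\emptyset$ for $l\ne k$.

*Property 2.* Let $\nu$ be the uniform probability measure on $P$. Every light halfspace has $\nu$-mass at most $\tau'=1/D+2\varepsilon$. Put $U_k=\mathbb R^d\setminus\bigcup_{l\ne k}E_l$. Each of $R_k$ and $U_k$ is the complement of a union of $d$ light halfspaces, and both lie in $E_k$. Since $Q_k=R_k\cap U_k$,
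$$\nu(Q_k)\ge\nu(R_k)+\nu(U_k)-\nu(E_k)\ge2(1-d\tau')-\tau'=\frac1D-(4d+2)\varepsilon .$$
The claim follows from $n/D>h$.

*Property 3.* Let $G=\{g\ge0\}$ contain $c_k$ and at most $h$ points of $P$. Then $G$ is light. The gradients of $f_1,\dots,f_d$ form a basis, so
$$g=g(c_k)+\sum_{j=1}^da_jf_j,\qquad g(c_k)\ge0 .$$
If every $a_j\le0$, then $g\ge0$ on $R_k\supseteq Q_k$, as required.

Suppose otherwise, and renumber so that $a_1=\max_ja_j>0$. Eliminating $f_1$ by (4) gives
$$g=g(c_k)+a_1\big(e_k(c_k)-e_k\big)+\sum_{j=2}^d(a_j-a_1)f_j .$$
Every term on the right is nonnegative on
$$Z=\mathbb R^d\setminus(E_k\cup F_2\cup\dots\cup F_d).$$
Hence $Z\subseteq G\setminus E_k$. Since $\mu(Z)\ge1-d\tau$, it follows that
$$\mu(G\cap E_k)\le\tau-(1-d\tau)=\beta .$$
Lemma 1 gives a canonical halfspace $F\ni c_k$ with $F\cap S\subseteq G$. It is light and satisfies $\mu(F\cap E_k)\le\beta$, so $F\in\mathcal L_k$. This contradicts $c_k\in K_k$. ∎

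### A.2 Algorithm 2

**Proof (Lemma 3).** From $4d+5\le5D$ and $n\le2Dh$, we obtain $u\le h/(2Dr)+1$. Since $h\ge4rD$,
$$h'\le\frac h{2r}+D+1\le\frac hr .$$
In particular, $u<h'/D\le h/4$, and so $b>h/2$.

The number of retained entries is $Dh+1-Db=Du+1=h'$. The new list has
$$Du+1+D(du+1)=Dh'+1$$
entries. If no new entry is marked, then at most $h'$ entries are marked.

Otherwise, some group $B_k$ was entirely marked. There is only one such group, because $2b>h$. At most $h-b=u$ retained entries and at most $w$ new entries are then marked. Their total is at most $u+w=h'$. ∎

**Proof (Theorem 1).** Set $h=\lfloor(N-1)/D\rfloor$, keep $Dh+1$ of the points, and run Algorithm 2.

*Correctness.* By properties 1 and 2 of Lemma 2, the cores are disjoint and each contains at least $b$ points. The deletions are therefore possible. Let $P'$ be the multiset after a pass.

Take a closed halfspace $G$ with $|P\cap G|\le h$, and mark the old and new points that lie in $G$. By property 3, an anchor is marked only if its entire deleted group is marked. Lemma 3 gives $|P'\cap G|\le h'$. Hence no $h'$-safe point of $P'$ lies in $G$.

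Since $G$ was arbitrary, every $h'$-safe point of $P'$ is $h$-safe in $P$. By Lemmas 1 and 2, the output is safe in the last instance. By induction, it is safe in the first.

*Cost.* With $r=2$, we have $1/\varepsilon=40D^3$. In a pass with $n$ points, Theorem 5 computes a summary of size $D^{O(1)}$ with $D^{O(d)}n$ operations. The summary has $D^{O(d)}$ canonical halfspaces, which we list together with the summary points they contain.

Step 2 of Algorithm 1 and the anchors require linear programs with $d$ variables and $D^{O(d)}$ constraints. The cover $E_0,\dots,E_d$ is found by deleting constraints one at a time whenever the system stays infeasible. By Helly's theorem and (3), exactly $D$ constraints remain. Each $\mathcal M_k$ is found in the same way, by deleting constraints whenever the optimal value stays unchanged. By Theorem 4, Algorithm 1 takes $D^{O(d)}$ operations in total.

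Projecting and trimming the points takes $O(D^3n)$ operations. The value of $h$ at least halves in each pass, so the instance sizes sum to $O(N)$. The direct rule is applied to at most $8D^2$ points and takes $D^{O(d)}$ operations. ∎

### A.3 Algorithm 3

The procedure $\mathsf{Summary}$ combines three known techniques: committees chosen by sampling (Bracha, 1987; Dufay et al., 2026), coded transfer of long values (Das et al., 2021), and merging of approximations along a tree (Matoušek, 1995).

**Proof (Lemma 4).** *Committees.* Let $1\le q\le N$. We claim that there are $q$ committees of $s_q=\lceil144N/(\eta q)\rceil$ seats each such that, for every set of at most $H$ Byzantine agents, fewer than $\eta q$ committees are bad.

Fill all seats independently and uniformly. Since $H<N/4$, Hoeffding's inequality shows that a given committee is bad with probability at most $e^{-s_q/72}$. Any given $\lceil\eta q\rceil$ committees are therefore all bad with probability at most $e^{-2N}$. There are at most $2^N2^q\le4^N$ choices of the Byzantine set and of these committees. Since $4^Ne^{-2N}<1$, a suitable assignment exists.

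We fix one assignment for each $q$ as part of the protocol. It has $O(N/\eta)$ seats in total. For $q=1$, the single committee is always good.

*Transfer.* Suppose a committee with $s$ seats passes an $A$-bit string to a committee with $s'$ seats. Each sending seat encodes the string with a Reed–Solomon code of length $s'$ and dimension $\lceil s'/3\rceil$. It sends the $j$-th symbol to receiving seat $j$. Each receiving seat takes the majority of the symbols it received and sends the result to its own committee. The receiving seats then decode and run the agreement protocol of Theorem 6.

Symbols have $O(A/s'+\log s')$ bits, so the cost is $O((s+s')A)+\mathrm{poly}(s+s')$. If the receiving committee is good, its cooperative seats obtain a common string. If both committees are good, this is the senders' string: the majorities at cooperative seats are correct, and the code has distance greater than $2s'/3$. Throughout, missing or malformed values are replaced by fixed valid defaults.

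*The tree.* For $i=0,\dots,\lceil\log_2n\rceil$, divide the list into $q_i=\lceil n/2^i\rceil$ consecutive blocks of $2^i$ entries, the last possibly shorter. These blocks are the nodes of a tree. Assign to level $i$ the committees fixed for $q=q_i$. The bad nodes of one level contain fewer than $\eta q_i2^i\le3\eta n$ entries.

Each listed agent sends its input to its leaf committee, which agrees on an $\ell$-bit point. Public points are already known. Define $P$ by the true points for public and cooperative entries. For a Byzantine entry, use the agreed point if its leaf committee is good, and the origin otherwise. Properties 1 and 3 follow.

The summary of a leaf is its stored point. An internal node receives the summaries of its children by transfer. It forms their mixture, weighted by block size, and regards this mixture as a multiset by clearing denominators. It then applies Theorem 5 to obtain an $\eta$-approximation of at most $m=O(\eta^{-2}\log(1/\eta))$ points. Summaries are encoded as strings of a fixed length $O(m\ell)$. Finally, the root transfers its summary to all $N$ agents, who form a good committee.

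*Error.* Let a good node $v$ have $n_v$ entries, points $P_v\subseteq P$, and summary $S_v$. Put
$$\operatorname{err}(v)=\sup_G\left|n_v\frac{|S_v\cap G|}{|S_v|}-|P_v\cap G|\right|,$$
where $G$ ranges over halfspaces. A good leaf has error zero. A good internal node satisfies
$$\operatorname{err}(v)\le\eta n_v+\sum_{\text{good children }v'}\operatorname{err}(v')+\sum_{\text{bad children }v'}n_{v'} .$$
The root is good. Summing over the levels bounds its error by $4\eta n\lceil\log_2n\rceil\le\varepsilon n$, which proves property 2.

Each of the $O(\log N)$ levels costs $O(m\ell N/\eta)+\mathrm{poly}(N)$ bits. Since $1/\eta=O(r\log N)$, the communication bound follows. ∎

**Proof (Theorem 2).** All decisions depend only on common summaries and announced values. Hence the cooperative agents keep the same list and produce the same output.

Mark an entry if it is a Byzantine agent or a public point outside $X$. We maintain the invariant that the list has $Dh+1$ entries, at most $h$ of them marked. It holds initially. In a pass, let $P$ be the multiset of Lemma 4. Every unmarked entry has its point of $P$ in $X$.

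*Output in step 1(a) or step 2.* By Lemma 2 or Lemma 1, the output is $h$-safe in a multiset with at most $h$ points outside $X$. It therefore lies in $X$.

*Output in step 1(d).* A cooperative agent belongs to $W$ only if its leaf committee is bad. Thus $W$ contains at least $|W|-\eta n$ marked entries. In particular, $|W|\le h+\eta n<n$, so the remaining list is nonempty. It has at most $h-|W|+\eta n$ marked entries.

In the multiset defined by the second run of $\mathsf{Summary}$, the output has depth at least
$$\Big(\frac1D-\varepsilon\Big)(n-|W|)>h-\frac{|W|}D-\varepsilon n\ge h-|W|+\eta n .$$
The last inequality holds because $(1-1/D)|W|\ge\frac32\varepsilon n\ge(\varepsilon+\eta)n$. The depth exceeds the number of marked entries, so the output lies in $X$.

*Step 1(e).* Consider an entry whose point of $P$ lies in $Q_k$. It is labeled $k$ unless it belongs to $W$ or has a bad leaf committee. Since $|W|+\eta n<3\varepsilon n$, property 2 of Lemma 2 shows that more than $h-(4d+5)\varepsilon n\ge b$ entries are labeled $k$. The deletions are thus possible, and the deleted groups are disjoint.

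Suppose $c_k\notin X$. Choose a closed halfspace $G\ni c_k$ disjoint from $X$. It contains at most $h$ points of $P$, so $Q_k\subseteq G$ by property 3 of Lemma 2. An unmarked entry labeled $k$ would have its point in $Q_k\cap X=\emptyset$. Hence every entry labeled $k$ is marked. Lemma 3 now gives the invariant with $h'$ in place of $h$.

*Cost.* By Lemma 3, there are at most $J=1+\lceil\log_rN\rceil=O(\sqrt{\log N})$ passes. Every anchor is the intersection of $d$ hyperplanes, each spanned by points of $S^+$. By Cramer's rule, there is a constant $C=C(d)\ge1$ such that a summary with $\ell$-bit points yields anchors with at most $C\ell$ bits. The agents may therefore use the bound $\ell=C^jL$ in pass $j$.

By Lemma 4, all summaries together cost
$$O(J)\,C^JLN(r\log N)^{O(1)}+\mathrm{poly}(N)$$
bits. The labels cost $\mathrm{poly}(N)$ bits. In step 2, at most $4rD^2$ inputs are announced, at a cost of $O(rLN)+\mathrm{poly}(N)$ bits. Both $r$ and $C^J$ are $2^{O(\sqrt{\log N})}$, which proves the bound. ∎

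## Appendix B. Convexity, Approximation, and Agreement

This section states the published results used in the proofs.

**Theorem 3 (Helly).** *If a finite family of convex sets in $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ sets.*

**Theorem 4 (Linear programming; Schrijver, 1986; Chazelle and Matoušek, 1996).** *Let $c$ minimize an affine function $e$ subject to finitely many affine constraints $f_j\le0$. Then $-\nabla e$ is a positive combination of linearly independent gradients of constraints that vanish at $c$.*

*A linear program with $d$ variables and $p$ constraints can be solved deterministically with $D^{O(d)}p$ operations. This includes detecting infeasibility and finding a vertex of a nonempty bounded feasible set.*

**Theorem 5 (Chazelle and Matoušek, 1996).** *Let $0<\varepsilon\le1/2$. Every multiset of $n$ points in $\mathbb R^d$ contains an $\varepsilon$-approximation of size $O(D\varepsilon^{-2}\log(D/\varepsilon))$. One can be computed deterministically with $(D/\varepsilon)^{O(d)}n$ operations.*

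This is their result for range spaces of bounded VC-dimension, applied to the indices of the points. Halfspaces have VC-dimension $d+1$. The halfspace subsets of $k$ points can be listed in $(Dk)^{O(d)}$ time from the dual hyperplane arrangement, including for repeated or degenerate points.

**Theorem 6 (Chen, 2021).** *There is a deterministic error-free synchronous protocol by which $s$ participants, fewer than $s/3$ of them Byzantine, agree on an $A$-bit string. If all cooperative participants start with the same string, they output that string. The protocol sends $O(sA)+\mathrm{poly}(s)$ bits.*

That protocol consists of a constant number of exchanges of $O(A/s+\log s)$-bit symbols and one binary agreement. For the latter we use the phase-king protocol of Berman et al. (1989). Rounds and message lengths are then bounded in advance, so the cost bound also holds in bad committees.
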